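# Acceleration in Distributed Sparse Regression with Few Passes over the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Maros and Scutari solve norm-constrained, high-dimensional least squares over a mesh network in $\mathcal O(\sqrt\kappa\log 1/\varepsilon)$ iterations, where $\kappa$ is the restricted condition number. Each of their iterations reads all the data. We give a deterministic method that has the same order of iterations and the same tolerance, and reduces the number of *passes over the data* to $\mathcal O(\log^3(2\kappa)\log 1/\varepsilon)$, plus two samples per agent and iteration. The result holds for Gaussian and sub-Gaussian designs and every decomposable regularizer. It needs the same order of sample size, uses only Euclidean projections, and has no overhead in the ambient dimension. For Gaussian designs and a logarithmically larger sample size, a *constant* number of passes attains the centralized statistical precision. We also weaken the deterministic hypotheses of their theorem and remove the network error from its tolerance. Given a spanning tree, the total number of transmitted vectors is polylogarithmic in $\kappa$ as well.

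## 1 Introduction

Let $m$ agents sit at the vertices of a connected, undirected graph. Agent $i$ stores $n$ samples $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, $j\in\mathcal S_i$, of a linear model with structured parameter $\theta^\star$. The dimension $d$ may be far larger than $N=mn$. The agents want to approximate

$$
\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\Big\{f(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta)\Big\},\qquad f_i(\theta)\triangleq\frac1{2n}\sum_{j\in\mathcal S_i}(x_j^\top\theta-y_j)^2. \tag{1}
$$

Here $\mathcal C\triangleq\{\theta\in\Omega:\mathcal R(\theta)\le R\}$, and $\mathcal R$ is a structure-promoting norm, such as the $\ell_1$ or nuclear norm.

Our benchmark is the main theorem of Maros and Scutari [13, Theorem 2]. Under restricted strong convexity and smoothness (RSC/RSM), their iterates satisfy

$$
\frac1m\sum_{i=1}^m\|\theta_i^t-\widehat\theta\|^2\le\frac{8L^0}{\mu}\Big(1-\frac1{\sqrt{32\kappa}}\Big)^t+\mathcal O\Big(\frac{\tau_\mu+\tau_L}{\mu}\Delta^2+\frac{\tau_\ell\sqrt m\,\rho}{\mu}\Delta^2\Big). \tag{2}
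$$

The quantity $L^0$ is an initial gap and $\tau_\ell$ is a local RSM tolerance; the other symbols are defined in Sec. 2.

Call one evaluation of $x_j(x_j^\top\theta-y_j)$ or of $x_jx_j^\top a$ a *sample gradient*, and call $n$ of them per agent a *pass*. Reaching accuracy $\varepsilon$ through (2) costs each agent

$$
\mathcal O\big(n\sqrt\kappa\,\log 1/\varepsilon\big)\quad\text{sample gradients.} \tag{3}
$$

Under the usual statistical models, (2) requires a ratio $\chi$ to be below a universal constant. For $s$-sparse regression with covariance $\Sigma$, this ratio is of order $\max_l\Sigma_{ll}\cdot s\log d/(\lambda_{\min}(\Sigma)N)$. We ask whether, under the same requirement, the product $n\sqrt\kappa$ can be avoided without increasing the number of communications.

### 1.1 Cheaper gradients in high dimensions: Challenges and open problems

To our knowledge, (3) is the best dimension-free bound available for (1) over mesh networks. Gradient tracking without momentum has $\kappa$ in place of $\sqrt\kappa$ [14]. Recent work on other sparse models also evaluates full local gradients at each iteration [20]. Three families of methods use cheaper gradients, and none answers the question.

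**First**, variance reduction converges linearly under RSC [16, 18]. The accelerated bound of [18] amounts to $1+\sqrt{\max_j\|x_j\|^2/(\mu N)}$ passes per halving of the error. For Gaussian designs this is at least of order $\sqrt{d/N}$, which diverges in high dimensions. Decentralized versions [8, 11] also depend on per-sample smoothness, and their linear rates require strong convexity.

**Second**, stochastic mirror descent and its accelerations exploit sparsity [2, 9]. For the $\ell_1$ norm they are the nearest competitors, and we do not claim to improve on their bounds when $\kappa$ is polynomial in $d$. However, they are centralized and need a mirror map tailored to $\mathcal R$. The range of that map, of order $\log d$, enters their bounds in addition to the $\log d$ in $\chi$. Those bounds therefore deteriorate as $d\to\infty$ with $\kappa$ and $\chi$ fixed.

**Third**, the iterative Hessian sketch [15] handles general constraints by replacing the Hessian with a sketch of about $\chi N$ rows. The sketched problem is as ill-conditioned as the original. Solving it by an accelerated method, as in [19], costs the equivalent of about $1+\chi\sqrt\kappa$ passes, so $\sqrt\kappa$ remains.

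The difficulty is that a batch of fewer than $\chi N$ samples is in general too small to satisfy a useful RSC/RSM condition, and momentum accumulates its errors.

### 1.2 Main contributions

**Algorithm design:** We update the gradient along a binary tree of time intervals, using smaller batches on shorter intervals. Each level slightly *overestimates* the curvature used by the level above. This creates damping at every time scale. We prove a deterministic inequality, valid along every feasible path, showing that the damping absorbs the batch errors (Proposition 1).

Several ingredients are known. Nested gradient estimators are from [22], and the binary tree with halving batch sizes is from [4]. Evaluating different terms at different rates is the idea of gradient sliding [10] and of recursive preconditioning (see [6]). Hessian-driven damping goes back to [3]. On the network we use gradient tracking [7], Chebyshev gossip [17] and multi-consensus [21]. What is new is the inflated hierarchy and its pathwise analysis for an arbitrary norm.

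**Statistical-computational guarantees:** Under the Gaussian and sub-Gaussian models of [13], each agent reaches an $\varepsilon$-neighborhood of the statistical precision in $\mathcal O(\sqrt\kappa\log1/\varepsilon)$ iterations and

$$
\mathcal O\Big(\big(n+\chi\,n\log^3(2\kappa)+\sqrt\kappa\big)\log1/\varepsilon\Big)\quad\text{sample gradients.} \tag{4}
$$

The product in (3) becomes a sum, up to a logarithmic term that is multiplied by $\chi\le1/64$. For Gaussian designs, growing the sample gradually, as in [5], also removes $\log1/\varepsilon$ from the leading term $n$.

**A special case:** On a master-worker system, or any network with a spanning tree, $\mathcal O(m(1+\chi\log^3(2\kappa))\log1/\varepsilon)$ vector transmissions suffice in total. Computing every gradient in (3) on the same tree takes order $m\sqrt\kappa\log1/\varepsilon$ transmissions.

## 2 Setup and Background

We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_A^2=a^\top Aa$, $\Pi$ for Euclidean projection, and $\mathcal R^*$ for the dual norm of $\mathcal R$. The set $\Omega$ is closed and convex and contains $0$. We identify its span with $\mathbb R^d$. Let $H=\nabla^2f$.

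• **RSC & RSM:** Since $f$ is quadratic, Assumption 1 of [13] takes the following form.

**Assumption 1.** *For some $L\ge\mu>0$ and $\tau_\mu,\tau_L\ge0$, with $\kappa\triangleq L/\mu$,*

$$
\frac\mu2\|a\|^2-\tau_\mu\mathcal R^2(a)\le\|a\|_H^2\le2L\|a\|^2+\tau_L\mathcal R^2(a),\qquad\forall a\in\mathbb R^d.
$$

• **Decomposable regularizer:** We use the framework of [1].

**Assumption 2.** *There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ and a number $\Psi>0$ such that $\mathcal R(a+a')=\mathcal R(a)+\mathcal R(a')$ for all $a\in\mathcal M$ and $a'\in\bar{\mathcal M}^\perp$, and $\mathcal R(a)\le\Psi\|a\|$ for all $a\in\bar{\mathcal M}$.*

With $\Delta^\star\triangleq\theta^\star-\widehat\theta$, the statistical quantity in (2) is

$$
\Delta\triangleq2\mathcal R(\Pi_{\mathcal M^\perp}\theta^\star)+2\mathcal R(\Delta^\star)+\Psi\|\Delta^\star\|.
$$

• **Batches:** Number the samples $1,\dots,N$ and let $H_{[b]}\triangleq\frac1b\sum_{j\le b}x_jx_j^\top$. We say that $\omega\in(0,\infty]$ is *valid at $b$* if

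$$
\big|\|a\|_{H_{[b]}}-\|a\|_H\big|\le\sqrt{\omega/b}\;\mathcal R(a),\qquad\forall a\in\mathbb R^d. \tag{5}
$$

The value $\omega=\infty$ is always valid and makes the algorithm use full batches. Thus $\omega$ affects the cost of the method but does not restrict the problems covered.

• **Statistical models:** For random designs, $\omega/N$ has the order of the usual RSC/RSM tolerances.

**Lemma 1.** *Let the $x_j$ be i.i.d. and centered, with covariance $\Sigma\succ0$. Fix $\zeta\ge1$ and $b\le N$. Define $\omega$ in one of the following two cases, where $C_0$ is a large universal constant.*

*(i) The vector $\Sigma^{-1/2}x_j$ has sub-Gaussian norm at most $K_x$, with $K_x\ge1$ (a universal constant for Gaussian $x_j$). Set $\omega=C_0K_x^4(\gamma^2+\zeta\varsigma^2)$, where*

$$
\gamma\triangleq\mathbb E_{g\sim\mathcal N(0,\Sigma)}\mathcal R^*(g),\qquad\varsigma\triangleq\max_{\mathcal R(a)\le1}\|a\|_\Sigma.
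$$

*(ii) $\mathcal R=\|\cdot\|_1$, and each $a^\top x_j$ is sub-Gaussian with variance proxy $\sigma_x^2\|a\|^2$. Set $\omega=C_0\sigma_x^4(\zeta+\log d)/\lambda_{\min}(\Sigma)$.*

*Then, with probability at least $1-2\exp(-\zeta)$,*

$$
\big|\|a\|_{H_{[b]}}-\|a\|_\Sigma\big|\le\tfrac12\sqrt{\omega/b}\;\mathcal R(a),\qquad\forall a\in\mathbb R^d. \tag{6}
$$

*If (6) holds at $b$ and at $N$, then $\omega$ is valid at $b$, and Assumption 1 holds with $\mu=\lambda_{\min}(\Sigma)$, $L=\lambda_{\max}(\Sigma)$ and $\tau_\mu=\tau_L=\omega/N$.*

The proof is in Appendix A.5.4. For these models we define $\chi\triangleq\omega\Psi^2/(\mu N)$.

• **On the network:** One communication round is one multiplication by a gossip matrix.

**Assumption 3.** *The matrix $W\in\mathbb R^{m\times m}$ is symmetric, and $W_{ij}=0$ whenever $i\ne j$ are not adjacent. Moreover, $W\mathbf 1=\mathbf 1$ and $\rho\triangleq\|W-\mathbf 1\mathbf 1^\top/m\|_2<1$.*

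## 3 Algorithm Design

We first describe the method with exact averaging, and then implement it by gossip.

### 3.1 Warm-up: Acceleration with a hierarchy of batches

Choose a tolerance $\tau>0$ such that

$$
\tau_\mu\le\tau\le\frac{\mu}{64\Psi^2}. \tag{7}
$$

Let $T=2^J$ be the smallest power of two with $T\ge\max\{16,\sqrt\kappa,16\tau_L/\tau\}$. Set $h=1/160$, $\beta=h/T$ and $\bar J=J+2$. For $k=0,\dots,J+1$, define

$$
\tau_k=\frac{2^k\tau}{16\bar J^2},\qquad\alpha_k=\frac1{16}\Big(2^{-k/2}+\frac1{\bar J}\Big),\qquad c_k=\prod_{l=0}^{k-1}(1+\alpha_l)^2,\qquad A_k=c_kH_{[b_k]},
$$

where $b_0=N$ and $b_k=\min\{N,\lceil\omega/\tau_k\rceil\}$ for $k\ge1$. In particular, $A_0=H$.

Let $\mathcal D_k$ be the partition of $\{0,\dots,T-1\}$ into $2^k$ intervals of equal length. Let $[t]_k$ be the smallest element of the interval of $\mathcal D_k$ containing $t$, so that $[t]_0=0$ and $[t]_J=t$.

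An *epoch* starts from an anchor $\theta\in\mathcal C$ and sets $v^0=z^0=\theta$. For $t=0,\dots,T-1$, it computes

$$
G^t=\nabla f(\theta)+\sum_{k=1}^JA_k\big(z^{[t]_k}-z^{[t]_{k-1}}\big)+\beta A_{J+1}(v^t-\theta), \tag{8a}
$$

$$
v^{t+1}=\Pi_{\mathcal C}\Big(\frac{Tv^t+\theta-(16/\mu)G^t}{T+1}\Big), \tag{8b}
$$

$$
z^{t+1}=z^t+\beta(v^{t+1}-\theta). \tag{8c}
$$

The next anchor is $z^T$. It is a convex combination of $\theta,v^1,\dots,v^T$, and hence feasible. If every $A_k$ equalled $H$, then for $t\ge1$ we would have $G^t=\nabla f(2z^t-z^{t-1})$, the gradient at a Nesterov-type extrapolated point.

An epoch needs at most $2^{k-1}$ distinct products with $A_k$. With $\mathcal O(J)$ stored vectors, each iteration needs at most two new products. Since $b_k-1\le\min\{N,\omega/\tau_k\}$,

$$
\sum_{k=1}^{J+1}2^{k-1}(b_k-1)\le(\Gamma-1)N,\qquad\Gamma\triangleq1+\min\Big\{2T,\;\frac{8\bar J^3\omega}{N\tau}\Big\}. \tag{9}
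$$

The number $\Gamma$ counts the passes per epoch.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (7) hold, and that $\omega$ is valid at $b_1,\dots,b_{J+1}$. Let $\theta^{(r)}$ be the anchor after $r$ epochs of (8), with $\theta^{(0)}=0$. For every solution $\widehat\theta$ of (1) with $\mathcal R(\widehat\theta)=R$,*

$$
\|\theta^{(r)}-\widehat\theta\|^2\le\frac6\mu(1-h)^rf(0)+\frac{11\tau}\mu\Delta^2.
$$

*An epoch uses at most $\Gamma N+2T$ sample gradients in total.*

*Suppose further that the root of a spanning tree runs (8), with the samples numbered agent by agent in breadth-first order. Then an epoch uses at most $2\Gamma m$ transmissions of a $d$-vector over a link.*

### 3.2 The distributed method

Number the samples cyclically across agents, so that each agent owns at most $\lceil b/m\rceil$ of the first $b$. Agent $i$ can multiply by

$$
A_{k,i}\triangleq\frac{mc_k}{b_k}\sum_{j\in\mathcal S_i,\ j\le b_k}x_jx_j^\top.
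$$

These matrices average to $A_k$, and $A_{0,i}=\nabla^2f_i$.

Let $\mathrm{Ch}_K$ be the Chebyshev polynomial of the first kind of degree $K$. The agents mix with

$$
P\triangleq\frac{\mathrm{Ch}_K(W/\rho)}{\mathrm{Ch}_K(1/\rho)},\qquad K\triangleq\Big\lceil\frac{\log\big(2^{16}(mT)^{5/2}\big)}{\sqrt{1-\rho}}\Big\rceil,
$$

or with $P=W$ if $\rho=0$. A multiplication by $P$ takes at most $K$ rounds.

---

**Algorithm 1**

**Data:** Points $\theta_i^{\rm in}\in\mathcal C$. Set $\theta_i=\sum_jP_{ij}\theta_j^{\rm in}$ and $g_i=\sum_jP_{ij}\nabla f_j(\theta_j)$.

**Each epoch:** Set $v_i^0=z_i^0=\theta_i$. Perform [S.1] and [S.2] for $t=0,\dots,T-1$, and then [S.3].

**[S.1] Gradient estimate:**

$$
q_i^t=\sum_{k=1}^JA_{k,i}\big(z_i^{[t]_k}-z_i^{[t]_{k-1}}\big)+\beta A_{J+1,i}(v_i^t-\theta_i),\qquad G_i^t=g_i+\sum_jP_{ij}q_j^t.
$$

**[S.2] Projection and consensus:**

$$
w_i^{t+1}=\Pi_{\mathcal C}\Big(\frac{Tv_i^t+\theta_i-(16/\mu)G_i^t}{T+1}\Big),\quad v_i^{t+1}=\sum_jP_{ij}w_j^{t+1},\quad z_i^{t+1}=z_i^t+\beta(v_i^{t+1}-\theta_i).
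$$

**[S.3] New anchor and tracking:** Replace $(\theta_i,g_i)$ by

$$
\theta_i^+=\sum_jP_{ij}z_j^T,\qquad g_i^+=\sum_jP_{ij}\big(g_j+\nabla f_j(\theta_j^+)-\nabla f_j(\theta_j)\big).
$$

---

## 4 Statistical-Computational Guarantees

Our main result is deterministic.

**Theorem 2.** *Suppose that Assumptions 1–3 and condition (7) hold, and that $\omega$ is valid at $b_1,\dots,b_{J+1}$. Let $\theta_i^{(r)}$ be the anchors after $r$ epochs of Algorithm 1, with $\theta_i^{\rm in}=0$. For every solution $\widehat\theta$ of (1) with $\mathcal R(\widehat\theta)=R$,*

$$
\max_{i\in[m]}\|\theta_i^{(r)}-\widehat\theta\|^2\le\frac{22}\mu\Big(1-\frac1{160}\Big)^rf(0)+\frac{33\tau}\mu\Delta^2. \tag{10}
$$

*An epoch consists of $T=\mathcal O(\sqrt\kappa+\tau_L/\tau)$ iterations and at most $(2T+2)K$ communication rounds. During an epoch, each agent computes $T$ projections and at most*

$$
\Gamma n+2T\le n\Big(1+\frac{8\omega}{N\tau}\log_2^3(4T)\Big)+2T
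$$

*sample gradients. The initialization takes one pass and at most $2K$ rounds.*

This strengthens (2) even for $\omega=\infty$. The proof in [13] assumes $8\tau_\mu\Psi^2+24\tau_L\Psi^2\le\mu/8$ (condition (37) there). Under that assumption, $\tau=\tau_\mu+\tau_L/\sqrt\kappa$ satisfies (7) and gives $T\le32\sqrt\kappa$. The rate per iteration is again $1-\Theta(\kappa^{-1/2})$, and the following improve.

**(i)** The tolerance has $\tau_L/\sqrt\kappa$ in place of $\tau_L$ and no network term. The bound holds for every agent.

**(ii)** No local RSM condition is assumed, and $\tau_L\Psi^2$ may be of order $\sqrt{\mu L}$ instead of $\mu$.

**(iii)** The rounds per iteration scale with $(1-\rho)^{-1/2}$ instead of $(1-\rho)^{-1}$. This is the standard gain from Chebyshev gossip [17].

The main gain is in $\Gamma$, which we now evaluate.

### 4.1 Statistical Guarantees

**Corollary 1.** *Consider either model of Lemma 1, under Assumptions 2 and 3, with $\chi\le1/64$. Choose $\lambda\in[1,1/(64\chi)]$ and set $\tau=\lambda\omega/N$. Then $T\le32\sqrt\kappa$ and $\Gamma\le1+8\bar J^3/\lambda$. With probability at least $1-2\bar J\exp(-\zeta)$, for all $r$ and every $\widehat\theta$ as in Theorem 2,*

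$$
\max_i\|\theta_i^{(r)}-\widehat\theta\|^2\le\frac{22}\mu\Big(1-\frac1{160}\Big)^rf(0)+33\lambda\chi\frac{\Delta^2}{\Psi^2}.
$$

*If $\theta^\star\in\mathcal M\cap\Omega$ and $R=\mathcal R(\theta^\star)$, the last term is at most $825\lambda\chi\|\Delta^\star\|^2$.*

The choice $\lambda=1$ gives the centralized tolerance of (2) with $\mathcal O(\log^3(2\kappa))$ passes per epoch. The choice $\lambda=1/(64\chi)$ gives (4), with a tolerance of the order of the statistical error. When $\chi\log^3(2\kappa)\to0$, the choice $\lambda=\bar J^3$ gives $\Gamma\le9$ and a tolerance of lower order than the statistical error. The same values of $\Gamma$ apply to the transmission count in Theorem 1.

• **Sparse regression:** For Gaussian designs and $\mathcal R=\|\cdot\|_1$, we have $\Psi^2=s$, $\varsigma^2=\max_l\Sigma_{ll}$ and $\gamma^2\le2\varsigma^2\log(2d)$. Taking $\zeta=2\log d$ gives $\chi=\mathcal O(\varsigma^2s\log d/(\mu N))$.

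• **Low-rank matrix recovery:** For Gaussian designs and the nuclear norm on $p\times p$ matrices, with $\theta^\star$ of rank $s$, we have $\Psi^2=2s$ and $\gamma^2=\mathcal O(\varsigma^2p)$. Taking $\zeta=p$ gives $\chi=\mathcal O(\varsigma^2sp/(\mu N))$.

In both cases $\chi\le1/64$ is the usual RSC sample size, up to a constant. Our failure probability is larger than the one in [13], which is exponentially small in $N$.

The early epochs need not use all the data. Set $\tau=\mu/(64\Psi^2)$ and $n_\nu=\min\{n,2^\nu\lceil64\chi n\rceil\}$. *Stage* $\nu=0,1,\dots$ runs Algorithm 1 on the first $N_\nu=mn_\nu$ samples. Stage $0$ starts from zero, and each later stage starts from the preceding output. The last stage is the first one with $n_\nu=n$.

**Corollary 2.** *Let $x_j\sim\mathcal N(0,\Sigma)$ and $y_j=x_j^\top\theta^\star+\xi_j$, with $\xi_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and all $x_j,\xi_j$ independent. Suppose that Assumptions 2 and 3 hold, that $\bar{\mathcal M}\ne\{0\}$, $\theta^\star\in\Omega$ and $R=\mathcal R(\theta^\star)$, and that $\chi\le1/64$ for the $\omega$ of Lemma 1(i). Put*

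$$
\ell\triangleq\log\frac{2+\|\theta^\star\|_\Sigma^2/\sigma^2}{\chi}.
$$

*Run $\lceil160\ell\rceil$ epochs in stage $0$ and a sufficiently large universal number of epochs in each later stage. With probability at least $1-\mathcal O(\ell+J)\exp(-\zeta)$, the final anchors satisfy*

$$
\max_i\|\theta_i-\theta^\star\|_\Sigma^2=\mathcal O\Big(\sigma^2\chi+\frac\mu{\Psi^2}\mathcal R^2(\Pi_{\mathcal M^\perp}\theta^\star)\Big).
$$

*The procedure takes $\mathcal O(\sqrt\kappa\,\ell)$ iterations, and each agent computes*

$$
\mathcal O\big(n+\ell\,\chi\,n\log^3(2\kappa)+\ell\sqrt\kappa\big)
$$

*sample gradients.*

For $s$-sparse regression this yields the centralized LASSO rate $\|\theta_i-\theta^\star\|^2=\mathcal O(\sigma^2\varsigma^2s\log d/(\mu^2N))$. If $\ell\chi\log^3(2\kappa)=\mathcal O(1)$ and $\ell\sqrt\kappa=\mathcal O(n)$, the whole run takes $\mathcal O(1)$ passes. Its gradient computations then cost no more, up to a constant, than reading the input.

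## 5 Conclusions

In distributed high-dimensional regression, the factor $\sqrt\kappa$ need not multiply the local sample size. At the sample size that RSC already requires, polylogarithmically many passes support the accelerated iteration count, for every decomposable norm.

We have not optimized the constants, which are larger than those of [13], and we report no experiments. We do not know whether the factor $\log^3(2\kappa)$ is necessary. The matrix completion model of [13], which satisfies only a modified RSC/RSM condition, is not covered.

## References

[1] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[2] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*, 2012.

[3] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.

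[4] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

[5] H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: Learning with adaptive sample sizes. *ICML*, 2016.

[6] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

[7] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[8] H. Hendrikx, F. Bach, L. Massoulié. An optimal algorithm for decentralized finite sum optimization. arXiv:2005.10675.

[9] S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[10] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.

[11] H. Li, Z. Lin, Y. Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373.

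[12] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, Springer, 2017.

[13] M. Maros, G. Scutari. Acceleration in distributed sparse regression. *NeurIPS*, 2022.

[14] M. Maros, G. Scutari, Y. Sun, G. Cheng. Decentralized sparse linear regression via gradient-tracking. arXiv:2201.08507.

[15] M. Pilanci, M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. arXiv:1411.0347.

[16] C. Qu, Y. Li, H. Xu. Linear convergence of SVRG in statistical estimation. arXiv:1611.01957.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[18] J. Tang, M. Golbabaee, F. Bach, M. Davies. Rest-Katyusha: Exploiting the solution's structure via scheduled restart schemes. arXiv:1803.02246.

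[19] J. Tang, M. Golbabaee, M. Davies. Gradient projection iterative sketch for large-scale constrained least-squares. arXiv:1609.09419.

[20] C. Yang, J. Shi, Z. Zhu. Decentralized sparse quantile regression. arXiv:2611.04612.

[21] H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. arXiv:2005.00797.

[22] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Appendix

Sec. A.1 fixes notation. Sec. A.2 derives Theorem 2 from a more general contraction result. Secs. A.3 and A.4 prove Theorem 1 and the corollaries. Sec. A.5 proves the supporting results.

### A.1 Notation

Fix a comparison point $u\in\mathcal C$, which need not be a minimizer, and set

$$
F\triangleq f-f(u),\qquad\Delta_u\triangleq2\mathcal R(u-\Pi_{\mathcal M}\theta^\star)+R-\mathcal R(u).
$$

If $\mathcal R(\widehat\theta)=R$, the triangle inequality gives $\Delta_{\widehat\theta}\le\Delta$.

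A bar denotes the average over agents. We measure network errors in the norm

$$
\|a\|_\circ^2\triangleq\mu\|a\|^2+\tau\mathcal R^2(a)
$$

and its dual $\|\cdot\|_*$. This choice keeps $d$ out of the bounds. Let

$$
\Lambda\triangleq8mT^2,\qquad\delta\triangleq2^{-15}m^{-3/2}T^{-5/2},\qquad\text{so that}\qquad\delta\Lambda\sqrt{mT}=2^{-12}.
$$

At the start of an epoch, define

$$
D\triangleq\max_i\|\theta_i-\bar\theta\|_\circ,\qquad Y\triangleq\max_i\|g_i-\bar g\|_*,\qquad Z\triangleq Y+2\Lambda D,\qquad V\triangleq F(\bar\theta)+2Z^2.
$$

A superscript $+$ denotes the value at the start of the next epoch. The letter $C$ denotes universal constants.

### A.2 Proof of Theorem 2

The first lemma is a variant of [1, Lemma 1].

**Lemma 2.** *Every $v\in\mathcal C$ satisfies $\mathcal R(v-u)\le2\Psi\|v-u\|+\Delta_u$. Consequently, by (7) and Assumption 1,*

$$
\tau\mathcal R^2(v-u)\le\frac\mu8\|v-u\|^2+2\tau\Delta_u^2,\qquad\|v-u\|_H^2\ge\frac{3\mu}8\|v-u\|^2-2\tau\Delta_u^2. \tag{11}
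$$

*Proof.* See Appendix A.5.1. □

The next proposition is the central estimate. It does not use (8b), so it also applies to the network averages.

**Proposition 1.** *Let $\theta=v^0,v^1,\dots,v^T$ be arbitrary points of $\mathcal C$. Define $z^t$ and $G^t$ by $z^0=\theta$, (8c) and (8a). With $S\triangleq\|\theta-u\|^2+\frac1T\sum_{t=1}^T\|v^t-u\|^2$,*

$$
\begin{aligned}
F(z^T)\le{}&(1-h)F(\theta)+\beta\sum_{t=0}^{T-1}\langle G^t,v^{t+1}-u\rangle+\frac{h\mu}{32}\sum_{t=0}^{T-1}\|v^{t+1}-v^t\|^2\\
&-\frac{3h\mu}{32}\|\theta-u\|^2+\frac{h\mu}{64}S+h\tau\Delta_u^2.
\end{aligned} \tag{12}
$$

*Proof.* See Appendix A.5.2. □

**The projection.** Let $w=\Pi_{\mathcal C}\big((Tv+\theta-16G/\mu)/(T+1)\big)$. Its optimality condition gives

$$
\frac{16}\mu\langle G,w-u\rangle\le T\langle w-v,u-w\rangle+\langle w-\theta,u-w\rangle.
$$

Expanding both inner products and dropping $-\|w-\theta\|^2$, we obtain

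$$
\beta\langle G,w-u\rangle\le\frac{h\mu}{32}\Big(\|v-u\|^2-\|w-u\|^2-\|w-v\|^2+\frac{\|\theta-u\|^2-\|w-u\|^2}T\Big). \tag{13}
$$

**The mixing matrix.** The matrix $P$ is symmetric and $P\mathbf 1=\mathbf 1$. For $\rho>0$ we have $\mathrm{Ch}_K(1/\rho)=\cosh(K\operatorname{arccosh}(1/\rho))$ and $\operatorname{arccosh}(1/\rho)=\operatorname{artanh}\sqrt{1-\rho^2}\ge\sqrt{1-\rho}$. Since $|\mathrm{Ch}_K|\le1$ on $[-1,1]$,

$$
\|P-\mathbf 1\mathbf 1^\top/m\|_2\le2\exp(-K\sqrt{1-\rho})\le\delta/m.
$$

The same bound is trivial for $\rho=0$. Hence $|P_{ij}-1/m|\le\delta/m$, so $P$ is nonnegative and doubly stochastic. For any norm $\|\cdot\|'$ and any vectors $a_1,\dots,a_m,c$,

$$
\Big\|\sum_jP_{ij}a_j-\bar a\Big\|'=\Big\|\sum_j\Big(P_{ij}-\frac1m\Big)(a_j-c)\Big\|'\le\delta\max_j\|a_j-c\|'. \tag{14}
$$

All of $v_i^t$, $z_i^t$ and $\theta_i^+$ are convex combinations of the points $\theta_j$ and $w_j^{t'}$. They are therefore feasible, and their $\|\cdot\|_\circ$-distance to $u$ is at most

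$$
M\triangleq\max_{i\in[m],\,1\le t\le T}\max\{\|\theta_i-u\|_\circ,\ \|w_i^t-u\|_\circ\}.
$$

Mixing preserves averages. Thus $\bar v^t=\bar w^t$ for $t\ge1$, $\bar\theta^+=\bar z^T$, and, by induction over epochs, $\bar g=\frac1m\sum_i\nabla f_i(\theta_i)$. The averages satisfy (8c). In the rest of this section, $G^t$ denotes (8a) evaluated at the averages.

**Proposition 2.** *For all $i$ and $t$,*

$$
\|G_i^t-G^t\|_*\le Z+\delta\Lambda M,\qquad Z^+\le\delta Z+4\delta\Lambda M.
$$

*Proof.* See Appendix A.5.3. □

These estimates combine into a contraction for an arbitrary feasible comparison point.

**Theorem 3.** *Suppose that Assumptions 1–3 and condition (7) hold, and that $\omega$ is valid at $b_1,\dots,b_{J+1}$. For any feasible initialization and any $u\in\mathcal C$, every epoch of Algorithm 1 satisfies*

$$
V^+\le(1-h)V+2h\tau\Delta_u^2.
$$

*Proof.* Put

$$
S'=\|\bar\theta-u\|^2+\frac1{mT}\sum_{i=1}^m\sum_{t=1}^T\|w_i^t-u\|^2,\qquad B=2(\mu S'+\tau\Delta_u^2).
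$$

By (11), every $v\in\mathcal C$ satisfies $\|v-u\|_\circ^2\le2(\mu\|v-u\|^2+\tau\Delta_u^2)$. Therefore

$$
\frac1{mT}\sum_{i,t}\|w_i^t-u\|_\circ\le\sqrt B,\qquad M\le D+\sqrt{mTB},\qquad\delta\Lambda M\le2^{-12}(Z+\sqrt B). \tag{15}
$$

Apply (13) to each $w_i^{t+1}$, average over $i$, and sum over $t$. The first two terms on the right telescope, because $\sum_i\|v_i^{t+1}-u\|^2\le\sum_i\|w_i^{t+1}-u\|^2$. Moreover,

$$
\frac1m\sum_i\|w_i^{t+1}-v_i^t\|^2\ge\|\bar v^{t+1}-\bar v^t\|^2,\qquad\frac1m\sum_i\|\theta_i-u\|^2\le\|\bar\theta-u\|^2+\frac{D^2}\mu.
$$

Replacing $G_i^t$ by $G^t$ through Proposition 2 and (15) gives

$$
\begin{aligned}
\beta\sum_{t=0}^{T-1}\langle G^t,\bar v^{t+1}-u\rangle\le{}&\frac{3h\mu}{32}\|\bar\theta-u\|^2-\frac{h\mu}{32}S'-\frac{h\mu}{32}\sum_{t=0}^{T-1}\|\bar v^{t+1}-\bar v^t\|^2\\
&+\frac{hD^2}{16}+h(Z+\delta\Lambda M)\sqrt B.
\end{aligned}
$$

Insert this in (12), applied to the averages. Since $S\le S'$ by convexity,

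$$
F(\bar\theta^+)\le(1-h)F(\bar\theta)+h\Big(-\frac{\mu S'}{64}+\tau\Delta_u^2+\frac{D^2}{16}+(Z+\delta\Lambda M)\sqrt B\Big).
$$

We have $\mu S'/64=2^{-7}B-\tau\Delta_u^2/64$ and $D\le Z$. By (15) and Young's inequality,

$$
(Z+\delta\Lambda M)\sqrt B\le2Z\sqrt B+2^{-12}B\le256Z^2+(2^{-8}+2^{-12})B.
$$

Hence

$$
F(\bar\theta^+)\le(1-h)F(\bar\theta)+h\big(257Z^2-2^{-9}B+2\tau\Delta_u^2\big). \tag{16}
$$

Proposition 2 and (15) also give $Z^+\le5\cdot2^{-12}(Z+\sqrt B)$, so $2(Z^+)^2\le2^{-17}(Z^2+B)$. Add this to (16). The claim follows because $2^{-17}\le2^{-9}h$ and $257h+2^{-17}\le2(1-h)$. □

*Proof of Theorem 2.* Take $u=\widehat\theta$. Initially $D=0$ and $F(0)\le f(0)$. By Cauchy–Schwarz, $f_i(0)\le mf(0)$, and (24) below,

$$
|\langle\nabla f_i(0),a\rangle|\le\sqrt{2f_i(0)}\,\|a\|_{A_{0,i}}\le\sqrt{2m\Lambda f(0)}\,\|a\|_\circ.
$$

Thus (14) gives $2Z^2\le4\delta^2m\Lambda f(0)\le f(0)$, and initially $V\le2f(0)$. By Theorem 3, after $r$ epochs,

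$$
V\le2(1-h)^rf(0)+2\tau\Delta^2.
$$

The optimality of $\widehat\theta$ and (11) imply, for every $\theta\in\mathcal C$,

$$
F(\theta)\ge\frac12\|\theta-\widehat\theta\|_H^2\ge\frac{3\mu}{16}\|\theta-\widehat\theta\|^2-\tau\Delta^2. \tag{17}
$$

Consequently,

$$
\mu\|\theta_i-\widehat\theta\|^2\le\frac{32}3\big(F(\bar\theta)+\tau\Delta^2\big)+2D^2\le11(V+\tau\Delta^2),
$$

which proves (10).

An epoch has $2T+2$ multiplications by $P$ and one new full local gradient. A product with $A_{k,i}$ costs at most $\lceil b_k/m\rceil\le1+(b_k-1)/m$ sample gradients. By (9), the total per agent is at most $\Gamma n+2T$. □

### A.3 Proof of Theorem 1

Take $u=\widehat\theta$, sum (13) along (8b), and insert the result in (12). This gives

$$
F(z^T)\le(1-h)F(\theta)-\frac{h\mu}{64}S+h\tau\Delta^2.
$$

Hence $F(\theta^{(r)})\le(1-h)^rf(0)+\tau\Delta^2$, and (17) gives the error bound. The count of sample gradients follows from (9).

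In breadth-first order, the owners of the first $b$ samples form a subtree that contains the root and has $\lceil b/n\rceil$ vertices. A product with $H_{[b]}$ needs one broadcast and one aggregation on this subtree. That is $2(\lceil b/n\rceil-1)\le2(b-1)/n$ transmissions. The anchor gradient needs $2(m-1)$ transmissions. By (9), the total is at most $2\Gamma m$. □

### A.4 Proofs of Corollaries 1 and 2

#### A.4.1 Proof of Corollary 1

Apply Lemma 1 at the $\bar J$ sizes $b_0,\dots,b_{J+1}$, which do not depend on the data. On the resulting event, $\tau_\mu=\tau_L=\omega/N\le\tau$ and $\tau\Psi^2/\mu=\lambda\chi\le1/64$. Theorem 2 therefore applies.

For the last statement, Lemma 2 with $u=\theta^\star$ gives $\mathcal R(\Delta^\star)\le2\Psi\|\Delta^\star\|$. Hence $\Delta\le5\Psi\|\Delta^\star\|$. □

#### A.4.2 Proof of Corollary 2

Take $u=\theta^\star$, so that $\Delta_u=2\mathcal R(\Pi_{\mathcal M^\perp}\theta^\star)$. Within stage $\nu$, the symbols $f$, $f_i$, $H$ and $F$ refer to the first $N_\nu$ samples.

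**The good event.** There are $\mathcal O(\ell)$ stages, and $N_\nu\ge64\chi N=\omega/\tau$. We tune every stage with $\tau_\mu=\tau_L=\tau$, so $T$ and the $\tau_k$ are common to all stages. Only $\mathcal O(\ell+J)$ batch sizes occur. By Lemma 1, (6) holds at all of them with the stated probability. On that event, Theorem 3 applies in every stage.

We next bound the noise. A nonzero $a\in\bar{\mathcal M}$ satisfies $\sqrt\mu\|a\|\le\|a\|_\Sigma\le\varsigma\Psi\|a\|$. Since $\omega\ge4(\gamma^2+\zeta\varsigma^2)$, it follows that $\zeta\le N_\nu$. The chi-square tail bound then gives $\sum_{j\le N_\nu}\xi_j^2\le5\sigma^2N_\nu$, except with probability $\exp(-\zeta)$.

Conditionally on the $\xi_j$, any sum $\sum_j\xi_jx_j$ has the law of $(\sum_j\xi_j^2)^{1/2}x_1$. The function $\mathcal R^*(\Sigma^{1/2}\,\cdot)$ is $\varsigma$-Lipschitz, so Gaussian concentration gives

$$
\Pr\big(\mathcal R^*(x_1)>\gamma+\varsigma\sqrt{2\zeta'}\big)\le\exp(-\zeta').
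$$

Use $\zeta'=\zeta$ for the global sum and $\zeta'=\zeta+\log m\le m\zeta$ for each local sum. Except with probability $3\exp(-\zeta)$ per stage,

$$
\mathcal R^*(\nabla f(\theta^\star))^2\le\frac{5\sigma^2\omega}{N_\nu},\qquad\max_i\mathcal R^*(\nabla f_i(\theta^\star))^2\le\frac{5m^3\sigma^2\omega}{N_\nu}. \tag{18}
$$

**One stage.** Let $\phi_\nu=\sigma^2\omega/(\tau N_\nu)+\tau\Delta_u^2$. For $\theta\in\mathcal C$ and $e=\theta-\theta^\star$, Lemma 2 gives

$$
\sqrt\tau\,\mathcal R(e)\le\tfrac14\|e\|_\Sigma+\sqrt{\phi_\nu},\qquad\|e\|_\circ^2\le2(\|e\|_\Sigma^2+\phi_\nu).
$$

By (6) and (18),

$$
\big|\|e\|_H-\|e\|_\Sigma\big|\le\tfrac12\sqrt\tau\,\mathcal R(e),\qquad|\langle\nabla f(\theta^\star),e\rangle|\le\sqrt{5\phi_\nu}\,\sqrt\tau\,\mathcal R(e).
$$

Since $F(\theta)=\frac12\|e\|_H^2+\langle\nabla f(\theta^\star),e\rangle$, Young's inequality yields

$$
\tfrac14\|e\|_\Sigma^2-C\phi_\nu\le F(\theta)\le\|e\|_\Sigma^2+C\phi_\nu. \tag{19}
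$$

Let $U_\nu=\max_i\|\theta_i-\theta^\star\|_\Sigma^2$ at the end of stage $\nu$, with $U_{-1}=\|\theta^\star\|_\Sigma^2$. By (14), (18), (24) and $\|\cdot\|_*\le\mathcal R^*/\sqrt\tau$, the initialization of stage $\nu$ satisfies

$$
D\le\delta\sqrt{2(U_{\nu-1}+\phi_\nu)},\qquad Y\le\delta\Big(\Lambda\sqrt{2(U_{\nu-1}+\phi_\nu)}+\sqrt{5m^3\phi_\nu}\Big).
$$

As $\delta\Lambda\le1$ and $\delta m^{3/2}\le1$, (19) shows that initially $V\le C(U_{\nu-1}+\phi_\nu)$. At the end of the stage, (19) and $\kappa D^2\le Z^2$ give

$$
U_\nu\le2\|\bar\theta-\theta^\star\|_\Sigma^2+2\kappa D^2\le8V+C\phi_\nu.
$$

By Theorem 3, a stage of $r$ epochs therefore satisfies, for a universal constant $C_1$,

$$
U_\nu\le C_1\big((1-h)^rU_{\nu-1}+\phi_\nu\big).
$$

**All stages.** Since $\phi_0\ge64\sigma^2\chi$, we have $U_{-1}\le\exp(\ell)\phi_0$. Thus $\lceil160\ell\rceil$ epochs give $U_0\le2C_1\phi_0$. In the later stages, choose $r$ with $C_1(1-h)^r\le1/4$. Because $\phi_{\nu-1}\le2\phi_\nu$, induction gives $U_\nu\le2C_1\phi_\nu$. In the last stage, $\phi_\nu=64\sigma^2\chi+\tau\Delta_u^2$, which is the claimed error.

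There are $\mathcal O(\ell)$ epochs in total. An epoch of stage $\nu$ costs each agent at most $n_\nu+512\bar J^3\chi n+2T$ sample gradients, and the initialization costs $n_\nu$. The claimed count follows from $n_0\le64\chi n+1$ and $\sum_\nu n_\nu\le3n$. □

### A.5 Supporting results

#### A.5.1 Proof of Lemma 2

Let $a=\Pi_{\mathcal M}\theta^\star$, and write $v-u=e_1+e_2$ with $e_1\in\bar{\mathcal M}$ and $e_2\in\bar{\mathcal M}^\perp$. By decomposability and the triangle inequality,

$$
\begin{aligned}
R\ge\mathcal R(v)&\ge\mathcal R(a)+\mathcal R(e_2)-\mathcal R(e_1)-\mathcal R(u-a)\\
&\ge\mathcal R(u)+\mathcal R(e_2)-\mathcal R(e_1)-2\mathcal R(u-a).
\end{aligned}
$$

Thus $\mathcal R(e_2)\le\mathcal R(e_1)+\Delta_u$, and $\mathcal R(v-u)\le2\mathcal R(e_1)+\Delta_u\le2\Psi\|v-u\|+\Delta_u$. Squaring and using $64\tau\Psi^2\le\mu$ gives the first inequality in (11). The second follows from Assumption 1 and $\tau_\mu\le\tau$. □

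#### A.5.2 Proof of Proposition 1

**Step 1: Comparing the levels.** Since $\sum_{k=0}^J\alpha_k\le0.28$, we have $c_k\le2$ for all $k\le J+1$. Either $b_k=N$ or $b_k\ge\omega/\tau_k$, so (5) gives

$$
\big|\|a\|_{H_{[b_k]}}-\|a\|_H\big|\le\sqrt{\tau_k}\,\mathcal R(a).
$$

Together with Assumption 1 and $\tau_L+\tau_k\le T\tau/8$, this implies

$$
\|a\|_{A_k}^2\le4\|a\|_H^2+4\tau_k\mathcal R^2(a)\le8L\|a\|^2+\frac{T\tau}2\mathcal R^2(a). \tag{20}
$$

For $k\le J$ we also have $\|a\|_{H_{[b_k]}}\le\|a\|_{H_{[b_{k+1}]}}+2\sqrt{\tau_{k+1}}\,\mathcal R(a)$. Square this using $(x+y)^2\le(1+\alpha_k)x^2+(1+1/\alpha_k)y^2$, and multiply by $c_k(1+\alpha_k)$. The result is

$$
(1+\alpha_k)\|a\|_{A_k}^2\le\|a\|_{A_{k+1}}^2+\frac{8\tau_{k+1}}{\alpha_k}\mathcal R^2(a)\le\|a\|_{A_{k+1}}^2+\frac{16\cdot2^k\tau}{\bar J}\mathcal R^2(a). \tag{21}
$$

**Step 2: An exact identity.** Let $e=\theta-u$ and $p^t=\beta(v^t-\theta)$. Then

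$$
z^{t+1}-z^t=p^{t+1},\qquad\beta(v^{t+1}-u)=p^{t+1}+\beta e.
$$

For an interval $I$ and a matrix $A\succeq0$, define

$$
z_I=\sum_{t\in I}p^{t+1},\qquad Q_k(A)=\sum_{I\in\mathcal D_k}\|z_I\|_A^2,\qquad\Xi=\mathcal R^2(e)+\frac1T\sum_{t=1}^T\mathcal R^2(v^t-u).
$$

Below, sums over $t$ without limits run from $0$ to $T-1$.

Let $I\in\mathcal D_{k-1}$ have left half $I^-$ and right half $I^+$. The vector $z^{[t]_k}-z^{[t]_{k-1}}$ is zero for $t\in I^-$ and equals $z_{I^-}$ for $t\in I^+$. Since $z_I=z_{I^-}+z_{I^+}$, level $k\le J$ contributes to $\sum_t\langle G^t,p^{t+1}\rangle$ exactly

$$
\sum_{I\in\mathcal D_{k-1}}\langle A_kz_{I^-},z_{I^+}\rangle=\frac12\big(Q_{k-1}(A_k)-Q_k(A_k)\big).
$$

The anchor gradient contributes

$$
\langle\nabla f(\theta),z^T-\theta\rangle=F(z^T)-F(\theta)-\frac12Q_0(A_0).
$$

The last term of (8a) contributes

$$
\sum_t\langle A_{J+1}p^t,p^{t+1}\rangle=\frac12Q_J(A_{J+1})+\frac12\sum_t\|p^t\|_{A_{J+1}}^2-\frac{\beta^2}2\sum_t\|v^{t+1}-v^t\|_{A_{J+1}}^2.
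$$

Adding these contributions gives

$$
\begin{aligned}
\sum_t\langle G^t,p^{t+1}\rangle={}&F(z^T)-F(\theta)+\frac12\sum_{k=0}^J\big(Q_k(A_{k+1})-Q_k(A_k)\big)\\
&+\frac12\sum_t\|p^t\|_{A_{J+1}}^2-\frac{\beta^2}2\sum_t\|v^{t+1}-v^t\|_{A_{J+1}}^2.
\end{aligned}
$$

**Step 3: The damping.** By the triangle and Cauchy–Schwarz inequalities,

$$
\sum_{I\in\mathcal D_k}\mathcal R^2(z_I)\le\beta^2T2^{-k}\sum_{t=1}^T\mathcal R^2(v^t-\theta)\le2h^22^{-k}\,\Xi.
$$

The factor $2^{-k}$ cancels the factor $2^k$ in (21), which is why the batches can be halved at every level. We get

$$
\frac12\sum_{k=0}^J\big(Q_k(A_{k+1})-Q_k(A_k)\big)\ge\frac12\sum_{k=1}^J\alpha_kQ_k(A_k)-16h^2\tau\Xi.
$$

Next, $\sum_t\mathcal R^2(v^{t+1}-v^t)\le4T\Xi$, and $4L\beta^2\le4\mu h^2\le h\mu/32$. Thus (20) gives

$$
\frac{\beta^2}2\sum_t\|v^{t+1}-v^t\|_{A_{J+1}}^2\le\frac{h\mu}{32}\sum_t\|v^{t+1}-v^t\|^2+h^2\tau\Xi.
$$

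Define the damping term $\mathcal E=\frac12\sum_{k=1}^J\alpha_kQ_k(A_k)+\frac12\sum_t\|p^t\|_{A_{J+1}}^2$. The identity of Step 2 now yields

$$
\sum_t\langle G^t,p^{t+1}\rangle\ge F(z^T)-F(\theta)+\mathcal E-\frac{h\mu}{32}\sum_t\|v^{t+1}-v^t\|^2-17h^2\tau\Xi. \tag{22}
$$

**Step 4: The direction $e$.** For $I\in\mathcal D_{k-1}$ we have $\beta|I^+|=h2^{-k}$. Therefore

$$
\beta\sum_t\langle G^t,e\rangle=h\langle\nabla f(\theta),e\rangle+\sum_{k=1}^Jh2^{-k}\sum_{I\in\mathcal D_{k-1}}\langle A_kz_{I^-},e\rangle+\beta\sum_t\langle A_{J+1}p^t,e\rangle.
$$

The first term equals $hF(\theta)+\frac h2\|e\|_H^2$. For the others, use

$$
h2^{-k}|\langle A_kz_{I^-},e\rangle|\le\frac{\alpha_k}2\|z_{I^-}\|_{A_k}^2+\frac{h^24^{-k}}{2\alpha_k}\|e\|_{A_k}^2,
$$

$$
\beta|\langle A_{J+1}p^t,e\rangle|\le\frac12\|p^t\|_{A_{J+1}}^2+\frac{\beta^2}2\|e\|_{A_{J+1}}^2.
$$

There are $2^{k-1}$ intervals in $\mathcal D_{k-1}$. By the first inequality in (20), these terms total at most

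$$
\mathcal E+h^2\Big(\sum_{k=1}^J\frac{2^{-k}}{\alpha_k}+\frac2T\Big)\|e\|_H^2+h^2\Big(\sum_{k=1}^J\frac{2^{-k}\tau_k}{\alpha_k}+\frac{2\tau_{J+1}}T\Big)\mathcal R^2(e)
$$

in absolute value. The first bracket is at most $40$, because $\alpha_k\ge2^{-k/2}/16$. The second is at most $2\tau$, because $\alpha_k\ge1/(16\bar J)$. Since $40h^2=h/4$,

$$
\beta\sum_t\langle G^t,e\rangle\ge hF(\theta)+\frac h4\|e\|_H^2-\mathcal E-2h^2\tau\Xi. \tag{23}
$$

**Step 5: Conclusion.** Add (22) and (23). The term $\mathcal E$ cancels, and $19h^2\le h/8$, so

$$
F(z^T)\le(1-h)F(\theta)+\beta\sum_t\langle G^t,v^{t+1}-u\rangle+\frac{h\mu}{32}\sum_t\|v^{t+1}-v^t\|^2-\frac h4\|e\|_H^2+\frac h8\tau\Xi.
$$

By (11), $\|e\|_H^2\ge\frac{3\mu}8\|e\|^2-2\tau\Delta_u^2$ and $\tau\Xi\le\frac\mu8S+4\tau\Delta_u^2$. Substituting these bounds gives (12). □

#### A.5.3 Proof of Proposition 2

We have $0\preceq A_{k,i}\preceq mA_k$ and $L\le T^2\mu$. By (20) and Cauchy–Schwarz,

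$$
\|a\|_{A_{k,i}}^2\le\Lambda\|a\|_\circ^2,\qquad\|A_{k,i}a\|_*\le\Lambda\|a\|_\circ,\qquad0\le k\le J+1. \tag{24}
$$

Let $p_i^t=\beta(v_i^t-\theta_i)$, so that $p_i^0=0$. By the definition of $M$ and (14),

$$
\|p_i^t\|_\circ\le2\beta M,\qquad\|p_i^t-\bar p^t\|_\circ\le\beta(\delta M+D).
$$

The intervals $([t]_{k-1},[t]_k]$, $k=1,\dots,J$, partition $(0,t]$. Hence $q_i^t$ is a sum of at most $t+1\le T$ terms of the form $A_{k,i}p_i^{t'}$, with index pairs $(k,t')$ that do not depend on $i$. Replacing each $p_i^{t'}$ by $\bar p^{t'}$ and averaging over $i$ produces $G^t-\nabla f(\bar\theta)$. Thus (24) gives

$$
\|q_i^t\|_*\le2h\Lambda M,\qquad\|\bar q^t-G^t+\nabla f(\bar\theta)\|_*\le h\Lambda(\delta M+D).
$$

The identity $\bar g=\frac1m\sum_i\nabla f_i(\theta_i)$ and (24) give $\|\bar g-\nabla f(\bar\theta)\|_*\le\Lambda D$. Applying (14) to the vectors $q_j^t$, we conclude that

$$
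\|G_i^t-G^t\|_*\le Y+\Lambda D+2h\delta\Lambda M+h\Lambda(\delta M+D)\le Z+\delta\Lambda M.
$$

Finally, apply (14) to the two updates in [S.3], with $c=u$ and $c=\bar g$ respectively. This yields $D^+\le\delta M$ and $Y^+\le\delta(Y+2\Lambda M)$. Hence $Z^+\le\delta Z+4\delta\Lambda M$. □

#### A.5.4 Proof of Lemma 1

**Case (i).** We use the matrix deviation inequality of [12]. Let $X\in\mathbb R^{b\times d}$ have independent isotropic rows with sub-Gaussian norm at most $K_x$, and let $\mathcal T\subset\mathbb R^d$ be bounded and symmetric. Then, with probability at least $1-2\exp(-\zeta)$,

$$
\sup_{a\in\mathcal T}\big|\|Xa\|-\sqrt b\,\|a\|\big|\le CK_x^2\Big(\mathbb E_{g\sim\mathcal N(0,I)}\sup_{a\in\mathcal T}\langle g,a\rangle+\sqrt\zeta\,\sup_{a\in\mathcal T}\|a\|\Big).
$$

Take the rows $\Sigma^{-1/2}x_j$ and $\mathcal T=\Sigma^{1/2}\{a:\mathcal R(a)\le1\}$. The bracket equals $\gamma+\sqrt\zeta\,\varsigma$, and (6) follows by homogeneity.

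**Case (ii).** Let $E=H_{[b]}-\Sigma$ and $q=\zeta+\log d$. For a fixed unit vector $a$, Bernstein's inequality gives $|a^\top Ea|\le C\sigma_x^2(\sqrt{q'/b}+q'/b)$, except with probability $2\exp(-q')$.

For each $k\in[d]$, take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2k,d\}$. Together they have at most $(9d)^{2k}$ points. Choose $q'=Ckq$ and take a union bound over these points and over $k$. With probability at least $1-2\exp(-\zeta)$, for every $k$, each principal submatrix of $E$ of order at most $2k$ has spectral norm at most

$$
\delta_k=C\sigma_x^2\big(\sqrt{kq/b}+kq/b\big).
$$

Given $a\ne0$, let $k=\lceil\|a\|_1^2/\|a\|^2\rceil\le2\|a\|_1^2/\|a\|^2$. Split $a$ into blocks $a_1,a_2,\dots$ of at most $k$ coordinates, taken $k$ at a time in order of decreasing magnitude. Then $\sum_l\|a_l\|\le\|a\|+\|a\|_1/\sqrt k\le2\|a\|$. Therefore

$$
|a^\top Ea|\le4\delta_k\|a\|^2\le C\sigma_x^2\Big(\|a\|\,\|a\|_1\sqrt{q/b}+\|a\|_1^2\,q/b\Big).
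$$

Let $\eta=\big|\|a\|_{H_{[b]}}-\|a\|_\Sigma\big|$, so that $\eta\max\{\eta,\|a\|_\Sigma\}\le|a^\top Ea|$. According to which of the two terms above is larger,

$$
\eta\le\frac{C\sigma_x^2}{\sqrt{\lambda_{\min}(\Sigma)}}\sqrt{q/b}\,\|a\|_1\qquad\text{or}\qquad\eta\le C\sigma_x\sqrt{q/b}\,\|a\|_1.
$$

Since $\sigma_x^2\ge\lambda_{\min}(\Sigma)$, either bound gives (6).

**The last statement.** Adding (6) at $b$ and at $N\ge b$ gives (5). Squaring (6) at $N$ gives

$$
\frac12\|a\|_\Sigma^2-\frac\omega{4N}\mathcal R^2(a)\le\|a\|_H^2\le2\|a\|_\Sigma^2+\frac\omega{2N}\mathcal R^2(a),
$$

which implies Assumption 1 with the stated parameters. □
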